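\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand\bR{\mathbb{R}}
\newcommand\cS{\mathcal{S}}
\newcommand\cZ{\mathcal{Z}}
\newcommand\cK{\mathcal{K}}
\newcommand\cP{\mathcal{P}}
\newcommand\bone{\mathbf{1}}
\newcommand\veps{\varepsilon}
\newcommand\intS{\mathrm{int}(\mathcal{S})}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Converse Passivity and the Exact Worst-Case Cost Dispersion for Logit Populations with Hidden Conformity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much a common cost must fluctuate in order to steer a population made of hidden communities with conformity biases. Each community follows logit dynamics over $n$ strategies with an additive Lipschitz bias. The goal is that every community converges and the aggregate reaches a given interior target. First, we prove a converse passivity theorem. For a suitable population and generic initial states, a cost signal in a given compact set can bring the communities to rest only if its long-run distribution creates a $\delta$-passivity surplus that covers their shortage, up to an arbitrarily small margin. We next show that any distribution that strictly covers the shortage can be combined with a low-gain integrator of delayed aggregate data to achieve the goal. Finally, we find the optimal distribution. For the class of populations with bias strength at most $\sigma$ and arbitrary noise levels and update rates, the threshold for the width of the fluctuation is exactly $\sigma(n-1)/n$. Above it, one mechanism works for the whole class, exactly if its switching accelerates and approximately if it is periodic and fast. Below it, some population in the class defeats every bounded cost signal from generic initial states, even if the designer knows the model and the full state.
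\end{abstract}

\section{Introduction}

Tolls and tariffs act on people who also watch one another. The tendency to follow others can give a discrete choice model several equilibria \cite{BD2001}, so the cost that supports a desired state need not lead the population there. A standard tool for this difficulty is $\delta$-passivity \cite{FS2013,PMS2019,AM2021}, which derives convergence from separate properties of the learning rule and of the cost mechanism.

Yamashita et al.\ \cite{Y2021} showed that conformity causes a shortage of $\delta$-passivity in the logit dynamics. They compensated for it by a proportional-integral mechanism whose proportional gain exceeds the bias strength. Their population is homogeneous, and its whole state is measured without delay. A real population consists of communities with their own preferences and peers, while the designer measures only the aggregate. Proportional feedback then dissipates energy along the aggregate, but conformity also generates energy when communities move in opposite directions. The gap between aggregate regulation and predictable behavior of the members has also been studied, for non-interacting agents, in \cite{FMSSW2019}.

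Other available results leave this case open. Perturbed best response dynamics converge when their passivity surplus covers the shortage of the game \cite{PMS2019}, but there the surplus is a given property of the agents. Counterclockwise dissipativity \cite{MCH2024} relies on a potential, and the adaptive gains of \cite{ZYCR2024} are designed for an observed replicator population. Passivity was recently shown to be necessary for a family of learning rules to be locally stable in all contractive games \cite{AGS2026}. That result restricts the learning rule and says nothing about the mechanisms available to a designer.

In this paper, we ask what \emph{any} mechanism must do when the communities are hidden. We consider logit dynamics, additive Lipschitz biases and a bounded cost common to all communities. We require every community to converge and the aggregate to reach an interior target. It turns out that high gain is not needed, whereas persistent dispersion of the cost is unavoidable in the worst case. The contributions are the following.
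\begin{itemize}
\item We associate a loop gain $\Gamma$ with the long-run distribution of the cost. On a suitable population and for generic initial states, $\Gamma<1+\veps$ is necessary for convergence under every signal in a given compact set (Theorem~\ref{th:nec}).
\item If $\Gamma<1$, an open-loop schedule and a low-gain integrator achieve the goal from every initial state, under any bounded measurement delay. Convergence is exact for accelerating schedules and approximate for fast periodic ones (Theorem~\ref{th:suf}).
\item For the class of populations with bias strength at most $\sigma$, the threshold for the width of the fluctuation is $\sigma(n-1)/n$. One explicit distribution is optimal for this class at every level of surcharge simultaneously (Theorem~\ref{th:main}).
\item Below the threshold, there are populations of isolated, purely conformist communities in which the goal can be reached only by driving almost identical communities far apart (Theorem~\ref{th:pol}).
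\end{itemize}

Several ingredients are known. Smoothing a nonlinearity by a fast signal is the classical dither technique \cite{ZS1976}. Heterogeneity is known to remove multiple equilibria \cite{HVW2000}, and randomized signals have been proposed for congestion control \cite{MSY2015}. Our storage function is the one for perturbed best responses \cite{HS2007,PMS2019}. Lipschitz constants of choice probabilities are studied in \cite{MNS2019,EMMZ2020}. The new parts are the converse for all mechanisms, the optimal distribution with its exact threshold, and the matching global design.

\section{Model Description}

\subsection{Preliminaries: Notation and $\delta$-Passivity}

There are $n\ge2$ strategies. We write $\cS$ for the probability simplex in $\bR^n$, $\intS$ for its relative interior, and $\cZ:=\{y\in\bR^n\mid\bone^\top y=0\}$. The vector $e_k$ is the $k$-th unit vector, $|\cdot|$ is the Euclidean norm, and $|y|_C^2:=y^\top Cy$ for a symmetric matrix $C\succeq0$. A \emph{law} is a compactly supported probability measure on $\bR^n$. We write $d_W$ for the $1$-Wasserstein distance. The laws on a compact set form a compact space under $d_W$.

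A system with input $u$ and output $y$ is $\delta$-passive from $\dot u$ to $\dot y$ if some nonnegative function $S$ of its input and state obeys $\dot S\le\dot u^\top\dot y$ along all trajectories \cite{FS2013,PMS2019}. An extra negative term on the right is called a surplus, and an extra positive term a shortage.

\subsection{Decision Making Model with Hidden Communities}

A population consists of finitely many communities $i=1,\dots,N$, with masses $m_i>0$ summing to one. For $y=(y^1,\dots,y^N)$ with $y^i\in\bR^n$, put
\[
\bar y:=\sum_i m_iy^i,\qquad \langle y,y'\rangle:=\sum_i m_i(y^i)^\top y'^i,\qquad \|y\|^2:=\langle y,y\rangle .
\]
Note that $|\bar y|\le\|y\|$. Community $i$ has a state $x^i\in\cS$, an update rate $\eta_i>0$ and an inverse noise level $\beta_i>0$. It follows
\begin{align}
\dot x^i=\eta_i\big(Q_{\beta_i}(T+B^i(x))-x^i\big),\qquad
Q_{\beta,k}(\tau):=\frac{e^{-\beta\tau_k}}{\sum_l e^{-\beta\tau_l}} .
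\label{eq:model}
\end{align}
The cost $T(t)\in\bR^n$ is chosen by the designer and is the same for all communities. The map $B^i:\cS^N\to\bR^n$ contains the intrinsic costs and the bias of community $i$. The aggregate state is $\pi:=\bar x$, and the target $\pi^*\in\intS$ is given.

\subsection{Bias Models}

\begin{assumption}
\label{as:bias}
The map $B=(B^1,\dots,B^N)$ is Lipschitz, and there are matrices $C_i\succeq0$ such that
\begin{align}
\langle B(x)-B(y),x-y\rangle\ge-\sum_i m_i|x^i-y^i|_{C_i}^2\qquad\forall x,y\in\cS^N .
\label{eq:short}
\end{align}
\end{assumption}

For $\sigma>0$, let $\cP_\sigma$ be the class of populations that satisfy Assumption~\ref{as:bias} with
\begin{align}
C_i=\diag(c^i_1,\dots,c^i_n),\qquad c^i_k+c^i_l\le\sigma\quad(k\ne l).
\label{eq:class}
\end{align}
We say that these populations have \emph{bias strength} at most $\sigma$. The parameters $N$, $m_i$, $\eta_i$ and $\beta_i$ are unrestricted.

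The main example is conformity on a network,
\[
B^i_k(x)=\theta^i_k+b^i_k\Big(\sum_jA_{ij}x^j_k\Big),
\]
where $b^i_k$ is decreasing and $c_k$-Lipschitz. The network may be directed, with $A_{ij}\ge0$, $\sum_jA_{ij}=1$ and $\sum_im_iA_{ij}=m_j$. Since $\sum_{i,j}m_iA_{ij}|a_i||a_j|\le\sum_im_ia_i^2$ for all $a\in\bR^N$, \eqref{eq:short} holds with $C_i=\diag(c_1,\dots,c_n)$. Here $c_k+c_l$ bounds the change in the perceived cost difference between $k$ and $l$ when all peers move from one to the other. Model~1 of \cite{Y2021} is the case $N=1$, with $\sigma=2c^H$ in the notation there. Any Lipschitz monotone term, such as congestion, can be added without changing $C_i$. More generally, every Lipschitz bias belongs to some $\cP_\sigma$.

\subsection{Cost Signals}

A \emph{cost signal} is a bounded measurable function $T:[0,\infty)\to\bR^n$. For a given initial state, it \emph{settles} the population if $x(t)$ converges. It \emph{induces} $\pi^*$ if, in addition, $\pi(t)\to\pi^*$. A mechanism with bounded output produces a cost signal along each trajectory. Hence an impossibility result for cost signals applies to all such mechanisms, whatever they know or measure.

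The \emph{spread} of $T$ is
\[
\max_k\Big(\limsup_{t\to\infty}T_k(t)-\liminf_{t\to\infty}T_k(t)\Big).
\]
It ignores transients and constant offsets. A \emph{limit law} of $T$ is a limit, along some sequence $t_j\to\infty$, of the distribution of $T(t)$ for $t$ uniform in $[0,t_j]$. Every cost signal has a limit law. If $x(t)\to x_\infty$, averaging \eqref{eq:model} over $[0,t_j]$ shows that every limit law $\nu$ satisfies
\begin{align}
x^i_\infty=\int Q_{\beta_i}(\xi+B^i(x_\infty))\,d\nu(\xi).
\label{eq:rest}
\end{align}

\section{Passivity Analysis under Dispersed Costs}

This section computes the surplus created by a dispersed cost, and then shows that this surplus cannot be dispensed with.

For a law $\nu$ and $\beta>0$, define the averaged response and its sensitivity by
\[
P_\nu(\tau):=\int Q_\beta(\tau+\xi)\,d\nu(\xi),\qquad
H_\nu(\tau):=-\nabla P_\nu(\tau)=\beta\int\big(\diag Q_\beta-Q_\beta Q_\beta^\top\big)(\tau+\xi)\,d\nu(\xi).
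\]
We drop the subscript $\nu$ when it is clear, and write $P^i$ when $\beta=\beta_i$. The matrix $H$ is symmetric, with negative off-diagonal entries and zero row sums. It is therefore a weighted graph Laplacian and is positive definite on $\cZ$. Also $H\preceq\beta I$. The \emph{loop gain} is
\begin{align}
\Gamma_\nu(\beta,C):=\sup_{\tau\in\bR^n}\lambda_{\max}\big(C^{1/2}H_\nu(\tau)C^{1/2}\big).
\label{eq:gain}
\end{align}
The second derivatives of $Q_\beta$ are bounded, so $\Gamma_\nu(\beta,C)$ is Lipschitz in $\nu$ with respect to $d_W$.

For $z\in\intS$, let
\[
\psi_z(\tau):=z^\top\tau+\frac1\beta\int\log\sum_le^{-\beta(\tau_l+\xi_l)}\,d\nu(\xi).
\]
This function is constant along $\bone$, with gradient $z-P$ and Hessian $H$. It is coercive on $\cZ$, because $\psi_z(\tau)\ge(\min_kz_k)(\max_k\tau_k-\min_k\tau_k)-\mathrm{const}$. Its minimizer $G(z)\in\cZ$ is the unique solution in $\cZ$ of $P(G(z))=z$, and $G$ is smooth by the inverse function theorem. Following \cite{HS2007,PMS2019}, we take as storage and dissipation
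\[
S(\tau,z):=\eta\big(\psi_z(\tau)-\psi_z(G(z))\big),\qquad
D(\tau,z):=\eta^2(G(z)-\tau)^\top(P(\tau)-z).
\]

\begin{lemma}
\label{lem:pass}
Put $w:=\eta(P(\tau)-z)$, and let $C\succeq0$.
\begin{itemize}
\item[(i)] Along any locally Lipschitz curve $(\tau(t),z(t))$ in $\bR^n\times\intS$, we have $\dot S=-w^\top\dot\tau+\eta(\tau-G(z))^\top\dot z$ almost everywhere. If $\dot z=w$, this reads $\dot S=-\dot\tau^\top\dot z-D$.
\item[(ii)] For all $\tau,\tau'$,
\[
|P(\tau)-P(\tau')|_C^2\le\Gamma_\nu(\beta,C)\,(\tau'-\tau)^\top(P(\tau)-P(\tau')).
\]
In particular, $|w|_C^2\le\Gamma_\nu(\beta,C)D$ and $|w|^2\le\beta D$.
\item[(iii)] $|w|^2/(2\beta)\le\eta S\le D$.
\end{itemize}
\end{lemma}
\begin{proof}
Item (i) follows by differentiation, using $\nabla\psi_z(G(z))=0$.

For (ii), write $P(\tau)-P(\tau')=\hat H(\tau'-\tau)$, where $\hat H$ is the mean of $H$ on the segment from $\tau$ to $\tau'$. With $\Gamma:=\Gamma_\nu(\beta,C)$, we have $C^{1/2}\hat HC^{1/2}\preceq\Gamma I$. The matrix $\hat H^{1/2}C\hat H^{1/2}$ has the same eigenvalues, so $\hat HC\hat H\preceq\Gamma\hat H$. This is the first claim. The others follow from $\tau'=G(z)$ and $\Gamma_\nu(\beta,I)\le\beta$.

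For (iii), $\psi_z$ is convex with a $\beta$-Lipschitz gradient. Hence
\[
\frac{|\nabla\psi_z(\tau)|^2}{2\beta}\le\psi_z(\tau)-\psi_z(G(z))\le\nabla\psi_z(\tau)^\top(\tau-G(z)).
\]
Multiply by $\eta^2$.
\end{proof}

Let $S_i$, $D_i$ and $G^i$ be these functions for community $i$. Consider the averaged population $\dot z^i=\eta_i(P^i(\mu+B^i(z))-z^i)$ with input $\mu$. Taking difference quotients in \eqref{eq:short} gives
\begin{align}
-\Big\langle\frac{d}{dt}B(z),\dot z\Big\rangle\le\sum_im_i|\dot z^i|^2_{C_i}
\label{eq:dshort}
\end{align}
almost everywhere along any Lipschitz curve in $\cS^N$. Lemma~\ref{lem:pass} therefore yields
\[
\frac{d}{dt}\sum_im_iS_i\le-\dot\mu^\top\dot{\bar z}-\sum_im_i\big(1-\Gamma_\nu(\beta_i,C_i)\big)D_i .
\]
If the loop gains are at most one, the surplus covers the shortage inside every community, and the averaged population is $\delta$-passive from $-\dot\mu$ to $\dot{\bar z}$.

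This condition might look conservative, since it disregards feedback altogether. The next theorem shows that it is not.

\begin{theorem}
\label{th:nec}
Fix $\beta>0$, $C\succeq0$, $\veps>0$ and a compact set $\cK\subset\bR^n$. There is a population with affine biases that satisfies Assumption~\ref{as:bias} with $\eta_i=1$, $\beta_i=\beta$ and $C_i=C$, and an open dense set of initial states, with the following property. If a cost signal lies in $\cK$ for all large $t$ and settles the population from one of these states, then each of its limit laws satisfies $\Gamma_\nu(\beta,C)<1+\veps$.
\end{theorem}
\begin{proof}
The set $\mathcal B$ of laws on $\cK$ with $\Gamma_\nu(\beta,C)\ge1+\veps$ is compact. If it is empty, there is nothing to prove. For each $\nu_0\in\mathcal B$, we construct four communities that exclude all limit laws near $\nu_0$.

\emph{Step 1: a pair of communities.}
By \eqref{eq:gain}, there are $\theta,v\in\bR^n$ with $vv^\top\preceq C$ and $v^\top H_{\nu_0}(\theta)v>1+\veps/2$. In particular, $v$ is not a multiple of $\bone$. For $s\in\bR$, put
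\[
q(s,T):=v^\top\big(Q_\beta(\theta+T-sv)-P_{\nu_0}(\theta)\big),\qquad f_\nu(s):=\int q(s,\xi)\,d\nu(\xi).
\]
The function $q$ and its first two derivatives are bounded. Moreover,
\[
f_\nu'(s)=v^\top H_\nu(\theta-sv)v>0,\qquad f_{\nu_0}(0)=0,\qquad f'_{\nu_0}(0)>1+\veps/2 .
\]
Take two communities $j=1,2$ of equal mass, and define
\[
u_j:=v^\top(x^j-P_{\nu_0}(\theta)),\qquad
\begin{pmatrix}s_1\\s_2\end{pmatrix}:=Lu,\qquad
L:=\begin{pmatrix}1&-\lambda\\ \lambda&1\end{pmatrix},\qquad
B^j:=\theta-s_jv .
\]
For differences $\Delta$ between two states,
\[
\sum_j(\Delta B^j)^\top\Delta x^j=-\Delta u^\top L\,\Delta u=-|\Delta u|^2\ge-\sum_j|\Delta x^j|_C^2 .
\]
So \eqref{eq:short} holds for every $\lambda$. By \eqref{eq:model},
\begin{align}
\dot u_j=q(s_j,T)-u_j,\qquad j=1,2.
\label{eq:pair}
\end{align}
If the pair settles and $\nu$ is a limit law, then \eqref{eq:rest} shows that the limit of $s=(s_1,s_2)$ solves
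\begin{align}
s=Lf_\nu(s),
\label{eq:fix}
\end{align}
where $f_\nu$ acts on each coordinate.

\emph{Step 2: locating the rest points.}
Let $s$ solve \eqref{eq:fix} for $\nu=\nu_0$, and put $y:=f_{\nu_0}(s)$. Then $s^\top y=|y|^2$ is bounded independently of $\lambda$. Each term $s_jf_{\nu_0}(s_j)$ is nonnegative and tends to infinity with $|s_j|$. Hence $|s_j|\le s_{\max}$ for some $s_{\max}$ independent of $\lambda$. Let $\kappa>0$ be the minimum of $f'_{\nu_0}$ on $[-s_{\max},s_{\max}]$, and fix $\lambda:=1/\kappa$. Then
\[
|s|=\sqrt{1+\lambda^2}\,|y|\ge\sqrt{1+\kappa^2}\,|s|,
\]
so $s=0$.

Choose $b>0$ with $b\sqrt{1+\lambda^2}\sup|\partial_s^2q|\le\veps/4$. There is an open neighborhood $\mathcal N$ of $\nu_0$ in which $f_\nu'(0)>1+\veps/2$ and all solutions of \eqref{eq:fix} satisfy $|s|<b$. Indeed, the solutions are uniformly bounded, so otherwise a subsequence of them would converge to a nonzero solution for $\nu_0$.

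\emph{Step 3: two copies cannot both settle.}
Take two uncoupled copies of the pair, with variables $(u,s)$ and $(\tilde u,\tilde s)$, and let $u(0)\ne\tilde u(0)$. Both obey \eqref{eq:pair} with the same signal, so $d:=u-\tilde u$ never vanishes. Suppose that both settle and that $\nu\in\mathcal N$ is a limit law, obtained along times $t_l\to\infty$. By Step~2, $|s(t)|<b$ and $|\tilde s(t)|<b$ for large $t$. For these $t$, the mean value theorem gives
\[
\dot d=(\Phi(t)L-I)d,
\]
where $\Phi(t)$ is diagonal, with entries within $b\sup|\partial_s^2q|$ of $\partial_sq(0,T(t))$. Since $d^\top Ld=|d|^2$,
\[
\frac{d}{dt}\log|d|\ge\partial_sq(0,T(t))-1-\frac\veps4 .
\]
Integration gives
\[
\liminf_{l\to\infty}\frac{\log|d(t_l)|}{t_l}\ge f'_\nu(0)-1-\frac\veps4>0 .
\]
This contradicts the boundedness of $d$.

Finally, cover $\mathcal B$ by finitely many of the neighborhoods $\mathcal N$. Let the population be the uncoupled union of the corresponding groups of four, with equal masses. The finitely many conditions $u(0)\ne\tilde u(0)$ define an open dense set, because no $v$ is a multiple of $\bone$.
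\end{proof}

A convergent cost has a point mass as its limit law, and then $\Gamma_\nu(\beta,cI)=\beta c/2$. Thus, when $\beta c>2$, there are populations with shortage $cI$ that no convergent cost in $\cK$ can settle from generic initial states. Raising a feedback gain does not help, because the two copies in Step~3 receive the same cost.

\section{Passivity-based Design of Mechanisms}

We first show that every law with loop gain below one yields a successful mechanism. We then optimize the law.

\subsection{Mechanism for a Given Law}

A \emph{schedule} for $\nu$ is a measurable function $\xi(t)$ with values in the support of $\nu$, together with times $0=t_0<t_1<\cdots\to\infty$. Let $\nu_j$ be the distribution of $\xi(t)$ for $t$ uniform in the slot $[t_j,t_{j+1})$. The \emph{resolution} of the schedule is
\[
\omega:=\limsup_{j\to\infty}\big(t_{j+1}-t_j+d_W(\nu_j,\nu)\big).
\]
Periodic schedules with finitely many values achieve arbitrarily small resolution. Slots of length $1/j$ that run through increasingly accurate finite approximations of $\nu$ achieve $\omega=0$.

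Consider the mechanism
\begin{align}
T(t)=\mu(t)+\xi(t),\qquad
\dot\mu(t)=\rho\big(\pi(t-\hat h(t))-\pi^*\big),\qquad\mu(0)\in\cZ,
\label{eq:mech}
\end{align}
with $\rho>0$. The delay $\hat h$ is an unknown measurable function with $0\le\hat h(t)\le\min\{h,t\}$, which includes sampled measurements. There is no proportional term. In this subsection, Assumption~\ref{as:bias} is in force and we suppose that
\begin{align}
\gamma:=\max_i\Gamma_\nu(\beta_i,C_i+\rho hI)<1 .
\label{eq:cond}
\end{align}
The delay thus counts as an additional shortage $\rho h$. If $\Gamma_\nu(\beta_i,C_i)<1$ for all $i$, then for any $h$ the condition holds when $\rho$ is small.

Below, $K$ denotes constants that may change from line to line, and $\alpha_0,\alpha_1,\dots$ are positive constants. They depend only on the population, $\nu$, $\pi^*$, $\rho$ and $h$. We put $\beta_{\max}:=\max_i\beta_i$. Two preparatory lemmas are proved in Appendix~\ref{app:lem}.

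\begin{lemma}
\label{lem:static}
For every $\mu\in\cZ$, the equations $X^i=P^i(\mu+B^i(X))$ have a unique solution $X(\mu)\in\cS^N$. Moreover:
\begin{itemize}
\item[(i)] If $y^i=P^i(\mu+B^i(y)+d^i)$ for all $i$, then $\|y-X(\mu)\|\le K\|d\|$.
\item[(ii)] There is a unique $\mu^*\in\cZ$ with $\bar X(\mu^*)=\pi^*$. Put $x^*:=X(\mu^*)$ and
\[
g:=\min\{|\mu-\mu^*|,1\},\qquad U(\mu):=\int_0^{|\mu-\mu^*|}\min\{a,1\}\,da .
\]
Then $\|X(\mu)-x^*\|\le Kg$ and $\nabla U(\mu)^\top(\bar X(\mu)-\pi^*)\le-\alpha_0g^2$.
\end{itemize}
\end{lemma}

\begin{lemma}
\label{lem:avg}
Along a solution of \eqref{eq:model} and \eqref{eq:mech}, put $\tau^i:=\mu+B^i(x)$ and define $z^i(t)\in\intS$ by
\[
\dot z^i=\eta_i(P^i(\tau^i)-z^i),\qquad z^i(0)=\bone/n .
\]
If $\omega<1$, then $\limsup_{t\to\infty}\|x-z\|\le K\omega$.
\end{lemma}

\begin{theorem}
\label{th:suf}
Let Assumption~\ref{as:bias} and \eqref{eq:cond} hold, and let $\pi^*\in\intS$. There are $\omega_0,K>0$ such that, for every schedule for $\nu$ with resolution $\omega\le\omega_0$, every admissible delay and every initial state, the solution of \eqref{eq:model} and \eqref{eq:mech} satisfies
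\[
\limsup_{t\to\infty}\big(\|x(t)-x^*\|+|\mu(t)-\mu^*|\big)\le K\omega .
\]
In particular, if $\omega=0$, the mechanism induces $\pi^*$, and the limit of every community is independent of the initial state.
\end{theorem}
\begin{proof}
Take $z$ and $\tau$ from Lemma~\ref{lem:avg}, and fix $\zeta>\limsup\|x-z\|$. We consider times $t$ so large that $\|x-z\|\le\zeta$ on $[t-h,\infty)$. Derivatives are understood almost everywhere. Put $w:=\dot z$, $\hat\tau^i:=\mu+B^i(z)$, and
\[
\Sigma:=\sum_im_iS_i(\hat\tau^i,z^i),\qquad D:=\sum_im_iD_i(\tau^i,z^i),\qquad
J:=\int_{t-h}^t\|w(s)\|^2ds,\qquad E:=\sqrt{D+J}.
\]
Then $\|\tau-\hat\tau\|\le K\zeta$, and $\|w\|^2\le\beta_{\max}D$ by Lemma~\ref{lem:pass}(ii).

\emph{Step 1: energy balance.}
Apply Lemma~\ref{lem:pass}(i) to the curves $(\hat\tau^i,z^i)$. In the coefficients of $\dot{\hat\tau}^i$ and $\dot z^i$, replace $\hat\tau^i$ by $\tau^i$. Since $\|\dot{\hat\tau}\|\le|\dot\mu|+K\|w\|$, the error is at most $K\zeta(\|w\|+|\dot\mu|)$. With \eqref{eq:dshort}, this gives
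\begin{align}
\dot\Sigma\le-\dot\mu^\top\bar w+\sum_im_i|w^i|^2_{C_i}-D+K\zeta(\|w\|+|\dot\mu|).
\label{eq:Sigma}
\end{align}
By \eqref{eq:mech} and the Cauchy--Schwarz inequality,
\begin{align}
|\dot\mu-\rho(\bar z-\pi^*)|\le\rho\big(\sqrt{hJ}+\zeta\big).
\label{eq:delay}
\end{align}
We add to $\Sigma$ the integrator storage of \cite{Y2021} and a standard Lyapunov--Krasovskii term:
\[
V:=\Sigma+\frac\rho2|\bar z-\pi^*|^2+\Big(\frac\rho2+\alpha_1\Big)\int_{t-h}^t(s-t+h)\|w(s)\|^2ds .
\]
The integral has derivative $h\|w\|^2-J$. Using \eqref{eq:Sigma}, \eqref{eq:delay} and $\sqrt{hJ}\,\|w\|\le(h\|w\|^2+J)/2$, we obtain
\[
\dot V\le\sum_im_i|w^i|^2_{C_i+\rho hI}-D+\alpha_1h\|w\|^2-\alpha_1J+K\zeta(\|w\|+|\dot\mu|).
\]
The sum is at most $\gamma D$ by Lemma~\ref{lem:pass}(ii). Choose $\alpha_1$ with $\alpha_1h\beta_{\max}\le(1-\gamma)/2$. Then
\begin{align}
\dot V\le-\alpha_2E^2+K\zeta(E+|\dot\mu|).
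\label{eq:V}
\end{align}

\emph{Step 2: decay of the integrator error.}
The vectors $y^i:=P^i(\tau^i)=z^i+w^i/\eta_i$ satisfy the hypothesis of Lemma~\ref{lem:static}(i) with $d=B(x)-B(y)$. Hence
\begin{align}
\|z-X(\mu)\|\le K(\|w\|+\zeta).
\label{eq:err}
\end{align}
Together with \eqref{eq:delay}, this shows $|\dot\mu-\rho(\bar X(\mu)-\pi^*)|\le K(E+\zeta)$. Since $|\nabla U|=g$, Lemma~\ref{lem:static}(ii) gives
\begin{align}
|\dot\mu|+|\bar z-\pi^*|\le K(g+E+\zeta),\qquad
\dot U\le-\rho\alpha_0g^2+Kg(E+\zeta).
\label{eq:U}
\end{align}
Let $W:=V+\alpha_3U$ with $\alpha_3\le1$ sufficiently small. By \eqref{eq:V}, \eqref{eq:U} and Young's inequality,
\begin{align}
\dot W\le-\alpha_4(E^2+g^2)+K\zeta^2 .
\label{eq:W}
\end{align}

\emph{Step 3: convergence.}
The gradient of $S_i(\cdot,z^i)$ is Lipschitz, uniformly in $z^i$, and equals $-w^i$ at $\tau^i$. Lemma~\ref{lem:pass}(iii) therefore gives
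\[
\Sigma\le K(D+\zeta\|w\|+\zeta^2)\le K(D+\zeta^2).
\]
The integral in $V$ is at most $hJ$, and $\min\{U,1\}\le g^2$. With \eqref{eq:U}, we get $\min\{W,1\}\le K(E^2+g^2+\zeta^2)$. So \eqref{eq:W} implies
\[
\dot W\le-\alpha_5\min\{W,1\}+K\zeta^2 .
\]
If $\zeta$ is below a fixed positive constant, it follows that $\limsup W\le K\zeta^2$, and hence $\limsup|\mu-\mu^*|\le K\zeta$. Lemma~\ref{lem:pass}(iii), applied at $\hat\tau^i$, gives $\|w\|\le K(\sqrt\Sigma+\zeta)$. Then \eqref{eq:err} and Lemma~\ref{lem:static}(ii) yield $\limsup\|x-x^*\|\le K\zeta$. Let $\zeta$ decrease to $\limsup\|x-z\|$ and apply Lemma~\ref{lem:avg}.
\end{proof}

\subsection{Optimal Law and Exact Threshold}

Theorems~\ref{th:nec} and~\ref{th:suf} reduce the design to finding the least dispersed law whose loop gain is below one. We propose the law $\nu_M$ generated by the following rule:
\begin{quote}
Choose one strategy uniformly at random and set its coordinate to zero. Draw the other $n-1$ coordinates independently and uniformly from $[0,M]$.
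\end{quote}

\begin{lemma}
\label{lem:upper}
Let $C=\diag(c_1,\dots,c_n)\succeq0$ with $c_k+c_l\le\sigma$ for $k\ne l$. Then, for every $\beta>0$ and $M>0$,
\[
\Gamma_{\nu_M}(\beta,C)\le\frac{\sigma(n-1)}{nM}.
\]
\end{lemma}
\begin{proof}
Fix $\tau$ and $k$, and put $F(\xi):=Q_{\beta,k}(\tau+\xi)$. Let $\mathbb E_j$ be the expectation given that strategy $j$ is the one set to zero. Since $\sum_l\partial_lF=0$,
\[
nH_{kk}(\tau)=\sum_j\mathbb E_j[-\partial_kF]=\sum_{j\ne k}\big(\mathbb E_j[-\partial_kF]+\mathbb E_k[\partial_jF]\big).
\]
Let $F_j(a,b)\in[0,1]$ be the mean of $F$ when $\xi_k=a$, $\xi_j=b$ and the remaining coordinates are independent and uniform in $[0,M]$. Integrate the first expectation in $\xi_k$ and the second in $\xi_j$. The $j$-th summand becomes
\[
\frac{F_j(0,0)-F_j(M,0)}{M}+\frac{F_j(0,M)-F_j(0,0)}{M}\le\frac1M .
\]
Thus $H_{kk}\le(n-1)/(nM)$. The rest is a weighted form of the Laplacian eigenvalue bound of \cite{AM1985}. For $y\in\bR^n$, the Cauchy--Schwarz inequality gives
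\[
y^\top C^{1/2}HC^{1/2}y=\sum_{k<l}|H_{kl}|\big(\sqrt{c_k}\,y_k-\sqrt{c_l}\,y_l\big)^2
\le\sigma\sum_{k<l}|H_{kl}|(y_k^2+y_l^2)=\sigma\sum_kH_{kk}y_k^2 ,
\]
which proves the claim.
\end{proof}

To compare laws, fix any baseline $\mu\in\bR^n$. Define the \emph{surcharge} on strategy $k$, and the average frequency with which it exceeds $s$, by
\[
R_k(\xi):=(\xi_k-\mu_k)-\min_l(\xi_l-\mu_l),\qquad
\mathcal R_{\nu,\mu}(s):=\frac1n\sum_k\nu(R_k>s).
\]
Put
\[
M^*:=\frac{n-1}{n}\,\sigma .
\]
Directly from the definition of $\nu_M$,
\begin{align}
\mathcal R_{\nu_{M^*},0}(s)=\frac{M^*-s}{\sigma},\qquad0\le s\le M^* .
\label{eq:tail}
\end{align}

\begin{lemma}
\label{lem:lower}
Suppose that $\Gamma_\nu(\beta,\sigma e_ke_k^\top)\le\Gamma$ for all $k$. Then, for all $\mu\in\bR^n$ and $s,b\ge0$,
\[
\mathcal R_{\nu,\mu}(s)\ge\frac{M^*-\Gamma\cdot(s+b)}{\sigma}-ne^{-\beta b}.
\]
\end{lemma}
\begin{proof}
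The hypothesis says that $H_{kk}\le\Gamma/\sigma$ everywhere. If $R_k(\xi)\le s$, then in the cost vector $\xi-\mu-(s+b)e_k$ strategy $k$ is cheaper than every other strategy by at least $b$. Its logit probability is then at least $1-ne^{-\beta b}$. Hence
\[
\nu(R_k\le s)-ne^{-\beta b}\le P_k(-\mu-(s+b)e_k)\le P_k(-\mu)+\frac{\Gamma\cdot(s+b)}{\sigma}.
\]
Average over $k$ and use $\sum_kP_k(-\mu)=1$.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{th:main}
Let $n\ge2$, $\sigma>0$ and $\pi^*\in\intS$.
\begin{itemize}
\item[(i)] Let $M>M^*$, and choose $\rho>0$ with $2\rho h<n(M-M^*)/(n-1)$. With any schedule for $\nu_M$ of resolution zero, the mechanism \eqref{eq:mech} induces $\pi^*$ in every population of $\cP_\sigma$, from every initial state. Its cost signal has spread at most $M$.
\item[(ii)] Let $0\le M<M^*$. There is a population in $\cP_\sigma$, and an open dense set of initial states, from which no cost signal of spread at most $M$ induces $\pi^*$.
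\item[(iii)] For every compact $\cK\subset\bR^n$ and $\veps>0$, there is a population in $\cP_\sigma$, and an open dense set of initial states, with the following property. If a cost signal lies in $\cK$ for all large $t$ and settles the population from one of these states, then for every limit law $\nu$ and every baseline $\mu$,
\[
\mathcal R_{\nu,\mu}(s)\ge\mathcal R_{\nu_{M^*},0}(s)-\veps\qquad\forall s\in[0,M^*].
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) The matrices $C_i+\rho hI$ satisfy \eqref{eq:class} with $\sigma+2\rho h$ in place of $\sigma$. Lemma~\ref{lem:upper} gives $\gamma\le(\sigma+2\rho h)(n-1)/(nM)<1$, so Theorem~\ref{th:suf} applies. Since $\mu(t)$ converges and $\xi(t)\in[0,M]^n$, the spread is at most $M$.

(iii) Choose $\veps',b>0$ small, and then $\beta$ large, so that
\[
\frac{\veps'M^*+(1+\veps')b}{\sigma}+ne^{-\beta b}\le\veps .
\]
For each $k$, apply Theorem~\ref{th:nec} with $C=\sigma e_ke_k^\top$ and margin $\veps'$. The uncoupled union of these $n$ populations, with masses divided by $n$, belongs to $\cP_\sigma$. If it settles from the product of the open dense sets, Lemma~\ref{lem:lower} applies with $\Gamma=1+\veps'$. The claim follows from \eqref{eq:tail}.

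(ii) Put $p:=\min_k\pi_k^*$, and let
\begin{align}
\cK:=\big\{\xi\in\bR^n\ \big|\ \max_k|\xi_k|\le2M+1+\log(2/p)\big\}.
\label{eq:cube}
\end{align}
Take the population of (iii) for this $\cK$ and some $\veps<(M^*-M)/\sigma$, and rescale it to total mass $p/2$. Add an uncoupled community with index $0$, mass $1-p/2$, $B^0=0$ and $\eta_0=\beta_0=1$.

Suppose that a signal of spread at most $M$ induces $\pi^*$, with the initial state of the first part in the open dense set of (iii). Let $\mu_k:=\liminf_tT_k(t)$. Subtracting the constant vector $\mu_1\bone$ from the signal does not affect \eqref{eq:model}, so assume $\mu_1=0$. Every limit law $\nu$ is supported in $\mu+[0,M]^n$. Since $\pi\to\pi^*$, we have $x^0_{\infty,k}\ge p/2$ for all $k$. On the other hand, \eqref{eq:rest} gives $x^0_{\infty,k}\le e^{M+\mu_l-\mu_k}$ for all $l$. Hence $|\mu_k|\le M+\log(2/p)$, and $T(t)\in\cK$ for large $t$. Now (iii) gives $\mathcal R_{\nu,\mu}(M)>0$, whereas $R_k\le M$ on the support of $\nu$. This is a contradiction.
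\end{proof}

The mechanism in (i) uses only $n$, $\sigma$, $h$, the target and delayed aggregate data. By (ii), knowledge of the model and of the state of every community does not lower the worst-case threshold. By (iii), the designer also cannot trade frequent moderate surcharges for rare large ones. For instance, integrating over $s$ shows that the mean surcharge cannot be kept below $(M^*)^2/(2\sigma)-\veps M^*$ in that population, while the mean surcharge of $\nu_M$ tends to $(M^*)^2/(2\sigma)$ as $M\downarrow M^*$.

The populations behind (ii) and (iii) contain a possibly strong skew coupling, in which one community follows another that avoids it. The same threshold appears with conformity alone. In that case the obstruction is polarization.

\begin{theorem}
\label{th:pol}
Let $\pi^*\in\intS$, $0\le M<M^*$, $0<\Delta<(M^*-M)/(2\sigma)$ and $\veps>0$. There is a population in $\cP_\sigma$ that consists of one unbiased community and finitely many communities with common $\eta$, common $\beta$ and
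\begin{align}
B^i(x)=\theta^i-\sigma x^i_{k_i}e_{k_i},
\label{eq:iso}
\end{align}
with the following property. Whenever a cost signal of spread at most $M$ induces $\pi^*$, from any initial state, two of the communities \eqref{eq:iso} satisfy
\[
k_i=k_j,\qquad|\theta^i-\theta^j|\le\veps,\qquad|x^i_\infty-x^j_\infty|\ge\Delta .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pol}.
\end{proof}

Above the threshold, this effect disappears. Under the mechanism of Theorem~\ref{th:main}(i), put $\alpha:=n(M-M^*)/(2(n-1))$. Lemma~\ref{lem:upper} gives $\Gamma_{\nu_M}(\beta,\sigma e_ke_k^\top+\alpha I)\le1$. Apply Lemma~\ref{lem:pass}(ii) to the limits of two communities \eqref{eq:iso} with the same $\beta$ and $k_i=k_j=k$. The terms containing $\sigma$ cancel, which leaves
\[
|x^i_\infty-x^j_\infty|\le|\theta^i-\theta^j|/\alpha .
\]

\begin{remark}
\label{rem:iso}
In \cite{Y2021} the shortage is measured by a single slope bound, which corresponds to $C_i=cI$. For this class, Theorem~\ref{th:main}(i) shows that every spread above $2c(n-1)/n$ suffices. For $n=2$ the class equals $\cP_{2c}$, so the threshold is exactly $c$. The design is also asymptotically optimal as $n\to\infty$.

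To see this, let $\nu$ be a law on $[0,M]^n$ with $M>0$ and $\Gamma_\nu(\beta,cI)\le1+\veps$. Test \eqref{eq:gain} on $e_k-e_l$ and send the other costs to $+\infty$. This shows that $\xi_k-\xi_l+Z/\beta$ has density at most $(1+\veps)/(2c)$, where $Z$ is an independent standard logistic variable. Fix an integer $r\ge2$, and cut the line by a uniformly shifted grid of mesh $a:=M/(r-1)$. The points $\xi_1,\dots,\xi_n$ almost surely occupy at most $r$ cells, so at least $n^2/r-n$ ordered pairs of distinct indices share a cell. Therefore
\[
\frac{n/r-1}{n-1}\le\max_{k\ne l}\mathbb E\Big(1-\frac{|\xi_k-\xi_l|}{a}\Big)_+\le\frac{(1+\veps)a}{2c}+\frac{\mathbb E|Z|}{\beta a}.
\]
Now repeat the proof of Theorem~\ref{th:main}(ii), using Theorem~\ref{th:nec} with $C=cI$, small $\veps$ and large $\beta$. It excludes every spread below $2c(r-1)(n-r)/(r(n-1))$. For $r=\lceil\sqrt n\,\rceil$, this is $2c(1-O(n^{-1/2}))$.
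\end{remark}

\begin{remark}
The lower bounds are worst-case statements. They do not conflict with \cite{Y2021}, where one community is observed without delay and no dispersion is needed. As in that paper, the condition in Theorem~\ref{th:main}(i) does not involve the update rates. These enter only the constants $\omega_0$ and $K$ for schedules of positive resolution. Fast switching can be avoided if each revising agent may be quoted an independent draw from $\nu$. The dynamics are then exactly the averaged ones, so $x-z\to0$, and the proof of Theorem~\ref{th:suf} gives exact convergence.
\end{remark}

\section{Conclusion}

We have studied logit populations with additive biases whose communities are hidden and share one cost. In the worst case, convergence requires the long-run distribution of the cost to cover the passivity shortage. Conversely, a distribution that strictly covers it can be combined with slow and delayed integral feedback. For the class with bias strength $\sigma$, this gives the exact threshold $\sigma(n-1)/n$ for the spread, together with a law that is optimal at every level of surcharge. We have not treated the multiplicative bias of \cite{Y2021}, other revision protocols or finitely many agents. For the class $C_i=cI$ with $n\ge3$, Remark~\ref{rem:iso} determines the threshold only asymptotically.

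\appendices

\section{Proofs of the Preparatory Lemmas}
\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:static}}

A solution $X(\mu)$ exists by Brouwer's theorem. Let $y^i=P^i(\tau^i)$ and $y'^i=P^i(\tau'^i)$, where $\tau^i=\mu+B^i(y)+d^i$ and $\tau'^i=\mu'+B^i(y')$. Put $\Lambda:=\langle\tau'-\tau,y-y'\rangle$. Lemma~\ref{lem:pass}(ii) and \eqref{eq:cond} give
\[
\sum_im_i|y^i-y'^i|_{C_i}^2\le\gamma\Lambda,\qquad\|y-y'\|^2\le\beta_{\max}\Lambda .
\]
By \eqref{eq:short}, $\Lambda\le(\mu'-\mu)^\top(\bar y-\bar y')+\gamma\Lambda+\|d\|\,\|y-y'\|$. Hence
\begin{align}
\frac{1-\gamma}{\beta_{\max}}\|y-y'\|^2\le(\mu'-\mu)^\top(\bar y-\bar y')+\|d\|\,\|y-y'\| .
\label{eq:mono}
\end{align}
This proves the uniqueness of $X(\mu)$ and item (i). It also shows that $X$ is Lipschitz and that $-\bar X$ is monotone.

Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme coordinates of $\mu$. Since $B$ and the support of $\nu$ are bounded, $X^i_k(\mu)\le Ke^{-\beta_i(\mu_k-\mu_{\min})}$. Therefore
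\[
\mu^\top(\bar X(\mu)-\pi^*)=\sum_k(\mu_k-\mu_{\min})(\bar X_k(\mu)-\pi^*_k)\le K-(\mu_{\max}-\mu_{\min})\min_k\pi^*_k .
\]
The continuous field $\bar X-\pi^*$ on $\cZ$ thus points inward on a large sphere. By Brouwer's theorem, it has a zero $\mu^*$. Since $X$ is Lipschitz and bounded, $\|X(\mu)-x^*\|\le Kg$.

For $|\mu-\mu^*|\le1$, the point $X^1(\mu)$ stays in a compact subset of $\intS$, on which $G^1$ is Lipschitz. As $\mu$ is the orthogonal projection of $G^1(X^1(\mu))-B^1(X(\mu))$ onto $\cZ$, we get $|\mu-\mu^*|\le K\|X(\mu)-x^*\|$. With \eqref{eq:mono}, this gives
\[
(\mu-\mu^*)^\top(\bar X(\mu)-\pi^*)\le-\alpha_0|\mu-\mu^*|^2\qquad\text{for }|\mu-\mu^*|\le1 .
\]
For a unit vector $v\in\cZ$, the function $a\mapsto v^\top(\bar X(\mu^*+av)-\pi^*)$ is nonincreasing, so it is at most $-\alpha_0$ for $a\ge1$. These two bounds are the last inequality of (ii), which also implies that $\mu^*$ is unique.

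\subsection{Proof of Lemma~\ref{lem:avg}}

Put $r^i:=x^i-z^i$ and $\phi^i(s):=Q_{\beta_i}(\tau^i(s)+\xi(s))-P^i(\tau^i(s))$. Then
\[
r^i(t)=e^{-\eta_it}r^i(0)+\eta_i\int_0^te^{-\eta_i(t-s)}\phi^i(s)\,ds .
\]
The derivatives $\dot\mu$ and $\dot x$ are bounded independently of the solution, so $\tau^i$ is $K$-Lipschitz in time. Consider a slot contained in $[0,t]$, of length $\ell_j\le1$. Freeze $\tau^i$ and the exponential weight at the start of the slot, and use that $Q_{\beta_i}$ is bounded and Lipschitz. This gives
\[
\Big|\int_{t_j}^{t_{j+1}}e^{-\eta_i(t-s)}\phi^i(s)\,ds\Big|\le K\big(\ell_j+d_W(\nu_j,\nu)\big)\int_{t_j}^{t_{j+1}}e^{-\eta_i(t-s)}ds .
\]
The last, incomplete slot contributes at most $K$ times its length. The contribution of any fixed initial interval tends to zero, and $\ell_j\le1$ for large $j$ because $\omega<1$. Summing over the slots gives $\limsup|r^i|\le K\omega$.

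\section{Proof of Theorem~\ref{th:pol}}
\label{app:pol}

Take the unbiased community and the cube \eqref{eq:cube} from the proof of Theorem~\ref{th:main}(ii). As shown there, if a signal of spread at most $M$ induces $\pi^*$, we may assume that its limit laws are supported in $\mu+[0,M]^n$ for some $\mu\in\cK$. That argument did not use the initial state.

Choose $b>0$ small, and then $\beta$ large, so that $\hat s:=M+2b$ satisfies
\begin{align}
M^*-\sigma ne^{-\beta b}-\hat s>2(\sigma\Delta+b).
\label{eq:gap}
\end{align}
Choose a finite set $\Theta$ such that every $\mu\in\cK$ has some $\theta\in\Theta$ with $\mu+\theta\in[0,b]^n$. Choose a grid $-\sigma=a_0<\dots<a_J=\hat s$ of mesh at most $\min\{\veps,b\}$. For each $\theta\in\Theta$, each strategy $k$ and each $j$, include a community \eqref{eq:iso} with strategy $k$, intrinsic cost $\theta-a_je_k$, update rate one and inverse noise level $\beta$. These communities share the remaining mass $p/2$.

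Let $\nu$ be a limit law of a signal as in the theorem, with corresponding $\mu$ and $\theta$. Pick $k$ with $P_k(\theta)\le1/n$, and put $f(s):=\sigma P_k(\theta-se_k)$. This function is increasing, with values in $(0,\sigma)$. Since $\xi+\theta\in[0,M+b]^n$ on the support of $\nu$,
\[
f(0)\le\sigma/n,\qquad f(\hat s)\ge\sigma(1-ne^{-\beta b}).
\]
For the chain of communities with this $\theta$ and $k$, put $s_j:=a_j+\sigma x^j_{\infty,k}$. By \eqref{eq:rest}, $a_j=s_j-f(s_j)$. In particular, $s_0<0$ and $s_J>\hat s$.

Let $j$ be the first index with $s_j\ge0$, and let $l\ge j$ be the first index with $s_l\ge\hat s$. Then
\[
s_{j-1}-f(0)\le a_{j-1}<a_l\le s_l-f(\hat s).
\]
By \eqref{eq:gap},
\[
(s_l-\hat s)+(-s_{j-1})>f(\hat s)-f(0)-\hat s>2(\sigma\Delta+b).
\]
Since $s_l-s_{l-1}\ge s_l-\hat s$ and $s_j-s_{j-1}\ge-s_{j-1}$, one of these two increments exceeds $\sigma\Delta+b$. The corresponding increment of the grid is at most $\min\{\veps,b\}$. The two communities therefore have intrinsic costs within $\veps$ of each other, and their limiting shares of strategy $k$ differ by more than $\Delta$.

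\end{document}
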